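# The Best-Case Boundedly Rational User Equilibrium: An Exact Modulus of Continuity over All Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This study bounds the change in the best-case total travel time $v(\epsilon)$ of a boundedly rational user equilibrium when the additive indifference band shrinks from $\epsilon$ to $t\epsilon$. Latencies are separable, continuous, non-negative and non-decreasing. For every class of such latencies that contains the constants, we determine the exact worst case of $v(t\epsilon)/v(\epsilon)$ over all multi-commodity networks. We do so both with and without a prescribed ratio of band to average travel time. For affine latencies with non-negative coefficients the worst case is $4/(3+t)$. For latencies of degree at most $\delta$, the function $\log v$ is Lipschitz continuous in the logarithm of the band with the optimal constant $\delta/4$, whatever the network. For a multiplicative band we obtain the optimal constant for a single commodity, and we show that two commodities can make the value jump.

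## 1 Introduction

Traffic authorities compare network designs by their predicted total travel time. If travelers accept any route within an *indifference band* of the fastest one (Mahmassani and Chang, 1987), this prediction depends on a parameter that can only be estimated. An authority therefore needs to know how much an error in the band can matter.

### Bounded Rationality

Lou et al. (2010) studied the best- and worst-performing boundedly rational user equilibrium (BRUE). Di et al. (2013) characterized the set of BRUE flows, and Di et al. (2016) investigated its continuity under affine latencies.

Eikenbroek (2016, Theorems 8.3.2 and 8.3.3) proved that the best-case value $v(\epsilon)$ is continuous if a lower-level problem has a unique route flow solution. It is Lipschitz continuous if the latencies are moreover affine, with a constant that depends on the instance. Eikenbroek et al. (2018) later proved continuity of the best- and worst-case values by means of the bilevel model.

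Bounds that hold on every network are known for the two ends of the parameter range. Roughgarden (2003) compared the Wardrop equilibrium with the system optimum. Christodoulou et al. (2011) compared multiplicative approximate equilibria with the system optimum. Kleer and Schäfer (2017) and Cheng and Jiang (2026) compared them with the Wardrop equilibrium, and the latter obtained tight bounds for polynomial latencies. Passing through either end to compare two positive bands gives a factor that does not tend to one as the bands approach each other.

### Research Objective

We replace the continuity theorem by an exact estimate:

> *Determine the largest possible change of the best-case travel time between two proportional indifference bands, over all networks with latencies in a given class.*

Theorem 3.1 gives the answer. It requires neither unique flows nor strictly increasing, convex or differentiable latencies. For $0<t<1$ it yields

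$$v(t\epsilon)\le \frac{4}{3+t}\,v(\epsilon)\quad\text{(affine latencies)},\qquad v(t\epsilon)\le t^{-\delta/4}\,v(\epsilon)\quad\text{(degree at most }\delta).$$

Neither the factor $4/(3+t)$ nor the exponent $\delta/4$ can be lowered. At $t=0$ the theorem contains Roughgarden's bound on the price of anarchy and an additive counterpart of the lower bound of Cheng and Jiang. To our knowledge, the exact bounds for $0<t<1$ are new.

### Approach

We write a BRUE as a Wardrop equilibrium with route discounts, following Di et al. (2013), and then scale the discounts. The two resulting variational inequalities are combined in the manner of Correa et al. (2004). The averaging over links adapts the Jensen argument of Cheng and Jiang (2026).

### Outline

Section 2 describes the model. Section 3 proves the exact modulus and its consequences. Section 4 treats the multiplicative band, and Section 5 concludes.

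## 2 Formal Problem Description

### 2.1 Notation & Traffic Assignment Formulation

Let $G=(V,E)$ be a directed network with commodities $k\in\mathcal K$ and demands $d_k>0$. The simple paths of commodity $k$ form the nonempty set $\mathcal P_k$. With link-path incidence matrix $\Gamma$ and commodity-path incidence matrix $\Lambda$, the route flows form the polytope $\mathcal F_0=\{f\ge0\mid\Lambda f=d\}$. The link flow of $f$ is $x=\Gamma f$.

**Assumption 1.** *The latency of link $e$ is $l_e(x_e)$, where $l_e:\mathbb R_+\to\mathbb R_+$ is continuous and non-decreasing.*

Assumption 1 holds throughout, except in Remark 3.2. We write $c(f)=\Gamma^Tl(x)$ for the route costs, $\lambda_k(f)=\min_{p\in\mathcal P_k}c_p(f)$ for the shortest travel time, and $s(x)=l(x)^Tx$ for the total travel time.

**Definition 2.1 (BRUE).** *For $\epsilon\in\mathbb R_+^{|\mathcal K|}$, the set $\mathcal F(\epsilon)$ consists of all $f\in\mathcal F_0$ such that*
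$$f_p>0\ \Rightarrow\ c_p(f)\le\lambda_k(f)+\epsilon_k\qquad\text{for all }p\in\mathcal P_k,\ k\in\mathcal K.$$
*The best-case value is $v(\epsilon)=\min\{s(\Gamma f)\mid f\in\mathcal F(\epsilon)\}$.*

The mapping $\mathcal F$ has a closed graph, grows with $\epsilon$, and contains the Wardrop equilibria. Hence the minimum exists, and $v$ is non-increasing and lower semicontinuous.

**Definition 2.2 (Degree).** *The degree of a class $\mathcal L$ of latencies is the least $\delta\ge0$ such that $l(zb)\ge z^\delta l(b)$ for all $l\in\mathcal L$, $b>0$ and $z\in(0,1]$. It is infinite if no such $\delta$ exists.*

A polynomial of degree $\delta$ with non-negative coefficients has degree at most $\delta$ in this sense. The standard BPR function has degree $4$.

### 2.2 The Lower-Level Problem

For route discounts $\rho\ge0$, let $\psi(\rho)$ be the set of $f\in\mathcal F_0$ with
$$(c(f)-\rho)^T(h-f)\ge0\qquad\text{for all }h\in\mathcal F_0. \tag{2.1}$$
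Equivalently, every used path minimizes $c_p(f)-\rho_p$ within its commodity. A variational inequality with a continuous map on a nonempty compact convex set has a solution (Hartman and Stampacchia, 1966). So $\psi(\rho)\ne\emptyset$.

**Lemma 2.1 (Di et al., 2013).**

*(i) If $0\le\rho\le\Lambda^T\epsilon$, then $\psi(\rho)\subseteq\mathcal F(\epsilon)$.*

*(ii) If $f\in\mathcal F(\epsilon)$, then $f\in\psi(\rho)$ for $\rho_p=\min\{c_p(f)-\lambda_k(f),\epsilon_k\}$, $p\in\mathcal P_k$.*

*Proof.* (i) For a used path $p\in\mathcal P_k$ and any $q\in\mathcal P_k$ we have $c_p\le c_q+\rho_p-\rho_q\le c_q+\epsilon_k$. (ii) We have $c_p-\rho_p\ge\lambda_k$, with equality on used paths. □

**Lemma 2.2 (Scaling the discounts).** *Let $\rho\ge0$, $t\in[0,1]$, $f\in\psi(\rho)$ and $g\in\psi(t\rho)$. Put*
$$x=\Gamma f,\quad y=\Gamma g,\quad u=l(x)^T(x-y),\quad D=(l(x)-l(y))^T(x-y).$$
*Then $u\le\rho^Tf$ and $0\le D\le(1-t)u$.*

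*Proof.* Inequality (2.1) for $f$, with $h=g$, gives $u\le\rho^T(f-g)\le\rho^Tf$. The same inequality for $g$, with $h=f$, gives
$$l(y)^T(x-y)\ge t\rho^T(f-g)\ge tu.$$
So $D=u-l(y)^T(x-y)\le(1-t)u$. Monotonicity of the latencies gives $D\ge0$. □

We will combine this lemma with the identity
$$s(x)=l(x)^Ty+u. \tag{2.2}$$

## 3 Behavior of $v(\epsilon)$

### 3.1 The Modulus of a Latency Class

Let $\mathcal L$ be a class of latencies. Each $l\in\mathcal L$, $b>0$ with $l(b)>0$, and $z\in[0,1]$ determine a *generating point* $(T,J)$ by
$$T=1-\frac{l(zb)}{l(b)},\qquad J=(1-z)T.$$
Thus $T$ is the relative time saved when the flow on a link drops from $b$ to $zb$.

Let $K(\mathcal L)\subseteq[0,1]^2$ be the closed convex hull of the origin and all generating points. For $t\in[0,1)$ and $\sigma\in[0,\infty]$ define
$$m_{\mathcal L}(t,\sigma)=\min\Big\{1-T+\frac{J}{1-t}\ \Big|\ (T,J)\in K(\mathcal L),\ J\le\sigma\Big\}.$$
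This number lies in $[0,1]$ and is non-increasing in $\sigma$.

**Lemma 3.1 (Averaging over links).** *Let all latencies lie in $\mathcal L$. Let $x,y\ge0$ be link vectors with $S=s(y)>0$ and $l(x)^Ty=(1-T)S$ for some $T>0$. Then there is a $J$ with $(T,J)\in K(\mathcal L)$ and $(l(x)-l(y))^T(x-y)\ge JS$.*

*Proof.* Consider a link of positive weight $\omega_e=y_el_e(y_e)/S$. Let $(T_e,J_e)$ be the generating point of $l_e$ with $b=y_e$ and $z=\min\{1,x_e/y_e\}$. Then
$$y_el_e(x_e)\ge(1-T_e)\,\omega_eS,\qquad (l_e(x_e)-l_e(y_e))(x_e-y_e)\ge J_e\,\omega_eS.$$
For links of weight zero both left-hand sides are non-negative.

The weights sum to one, so $(\bar T,\bar J)=\sum_e\omega_e(T_e,J_e)$ lies in $K(\mathcal L)$. Summing gives $\bar T\ge T$ and $(l(x)-l(y))^T(x-y)\ge\bar JS$. Since $K(\mathcal L)$ is convex and contains the origin, we may take $J=\bar JT/\bar T$. □

The following network turns a generating point into an instance.

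**Example 3.1 (Ring network).** Fix $t\in[0,1)$ and a generating point $(T,J)$ with $T>0$, given by $l$, $b$ and a rational $z\in(0,1)$. Choose integers $N>M\ge1$ such that $zM$ is an integer. Take a directed cycle on the nodes $1,\dots,N$, with indices modulo $N$ and latency $l$ on every link.

Commodity $k$ starts in node $k$, has demand $b/M$, and ends in a node of its own. This node is entered by a link of latency $0$ from node $k+M$, and by a link of constant latency $C$ from node $k+zM$. The commodity therefore has two paths: a *ring path* along $M$ cycle links, and a *bypass* that skips the last $(1-z)M$ of them.

Give every commodity the band $\epsilon_0$, where
$$\epsilon_0=\frac{(1-z)M\,(l(b)-l(zb))}{1-t},\qquad C=(1-z)M\,l(zb)+\epsilon_0=(1-z)M\,l(b)+t\epsilon_0 .$$
We claim that
$$v(t\epsilon)=Nb\,l(b),\qquad v(\epsilon)\le\Big(1-T+\frac J{1-t}\Big)v(t\epsilon),\qquad (1-t)\epsilon^Td=J\,v(t\epsilon). \tag{3.1}$$

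If all travelers take the ring path, each cycle link carries $b$. This flow is a Wardrop equilibrium with total travel time $Nb\,l(b)$.

Consider any flow in $\mathcal F(t\epsilon)$. No cycle link carries more than $b$. If a commodity uses its bypass, then $C$ is at most $t\epsilon_0$ plus the time on the skipped links. By the second expression for $C$, each skipped link then has time $l(b)$. A cycle link that carries less than $b$ is skipped by some used bypass. Hence all cycle links have time $l(b)$, and every path costs at least $M\,l(b)$. This proves the first claim.

If all travelers take the bypass, each cycle link carries $zb$. The ring path then costs $M\,l(zb)$ and the bypass costs $M\,l(zb)+\epsilon_0$. This flow lies in $\mathcal F(\epsilon)$. The other two claims follow, because the total demand is $Nb/M$ and $(1-t)\epsilon_0=MJ\,l(b)$.

**Theorem 3.1 (Exact modulus of $v(\epsilon)$).** *Let $t\in[0,1)$.*

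*(i) Consider any network with latencies in $\mathcal L$ and any band $\epsilon\ge0$ with $v(t\epsilon)>0$. Then*
$$m_{\mathcal L}(t,\sigma)\le\frac{v(\epsilon)}{v(t\epsilon)}\le1,\qquad\text{where }\ \sigma=\frac{(1-t)\,\epsilon^Td}{v(t\epsilon)}.$$

*(ii) Suppose that $\mathcal L$ contains all non-negative constants, and let $0<\sigma<\infty$. Then $m_{\mathcal L}(t,\sigma)$ is the infimum of $v(\epsilon)/v(t\epsilon)$ over all instances in (i) with this value of $\sigma$.*

For a common band, $\sigma$ is the reduction of the band divided by the average travel time.

*Proof.* (i) The upper bound holds since $v$ is non-increasing. Let $f$ attain $v(\epsilon)$, choose $\rho$ as in Lemma 2.1(ii), and take $g\in\psi(t\rho)$. Then $g\in\mathcal F(t\epsilon)$, so $S=s(y)\ge v(t\epsilon)>0$. Lemma 2.2 gives
$$0\le\frac{D}{1-t}\le u\le\epsilon^Td .$$

If $l(x)^Ty\ge S$, then (2.2) gives $v(\epsilon)\ge S$, which suffices. Otherwise write $l(x)^Ty=(1-T)S$ and take $J$ from Lemma 3.1. Then
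$$J\le \frac DS\le\frac{(1-t)\epsilon^Td}{S}\le\sigma .$$
By (2.2),
$$v(\epsilon)=(1-T)S+u\ge\Big(1-T+\frac J{1-t}\Big)S\ge m_{\mathcal L}(t,\sigma)\,v(t\epsilon).$$

(ii) Let $\eta>0$. Move a minimizer in the definition of $m_{\mathcal L}(t,\sigma)$ slightly towards the origin, and approximate the result by a finite convex combination. We obtain a point $(T,J)$ with
$$J<\sigma,\qquad 1-T+\frac J{1-t}<m_{\mathcal L}(t,\sigma)+\eta, \tag{3.2}$$
which is a convex combination of the origin and finitely many generating points with positive first coordinate. By continuity of the latencies, we may assume that their parameters $z$ are rational and lie in $(0,1)$.

Represent each generating point by a ring network. Represent the origin by a single link of latency $1$, used by one commodity with band $0$. Take the disjoint union of these instances. The quantities $v(\epsilon)$, $v(t\epsilon)$ and $\epsilon^Td$ are additive over the components.

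The length $N$ of each ring and the demand on the single link are free. So the shares of the components in $v(t\epsilon)$ can be made arbitrarily close to the weights of the convex combination. By (3.1) and (3.2), the union then satisfies
$$\frac{v(\epsilon)}{v(t\epsilon)}<m_{\mathcal L}(t,\sigma)+\eta,\qquad\frac{(1-t)\epsilon^Td}{v(t\epsilon)}<\sigma.$$
Finally add a commodity on a separate link of latency $0$, with a band that raises the second quotient to $\sigma$. This does not change $v$. □

### 3.2 Relative Perturbations of the Band

If $\sigma$ is not prescribed, two links suffice for the worst case. Define
$$\beta_t(\mathcal L)=\sup\Big\{\frac{z-t}{1-t}\Big(1-\frac{l(zb)}{l(b)}\Big)\ \Big|\ l\in\mathcal L,\ b>0,\ l(b)>0,\ z\in[0,1]\Big\},$$
where the supremum of the empty set is $0$.

**Corollary 3.1 (Two links are the worst case).** *Let the latencies lie in $\mathcal L$, let $t\in[0,1)$ and let $\epsilon'\ge t\epsilon$. Then*
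$$(1-\beta_t(\mathcal L))\,v(\epsilon')\le v(\epsilon).$$
*If $\mathcal L$ contains the constants, the factor cannot be increased, even for $\epsilon'=t\epsilon$ and one commodity on two parallel links.*

*Proof.* At a generating point we have $1-T+J/(1-t)=1-T(z-t)/(1-t)$. This expression is affine in $(T,J)$, so $m_{\mathcal L}(t,\infty)=1-\beta_t(\mathcal L)$. The inequality follows from Theorem 3.1(i) and $v(\epsilon')\le v(t\epsilon)$.

For sharpness, fix $l$, $b$ and $z$. Send demand $b$ over two links with latencies $l$ and $C$, where
$$\epsilon=\frac{l(b)-l(zb)}{1-t},\qquad C=l(zb)+\epsilon=l(b)+t\epsilon. \tag{3.3}$$
In every flow of $\mathcal F(t\epsilon)$ the first link has time $l(b)$, so $v(t\epsilon)=b\,l(b)$. The flow $(zb,(1-z)b)$ lies in $\mathcal F(\epsilon)$ and has total travel time $b\,l(b)\,(1-T+J/(1-t))$. □

For $t=0$ and large $\epsilon$, Corollary 3.1 is the price of anarchy theorem of Roughgarden (2003), in the form given by Correa et al. (2004). The limit $t\to1$ identifies the classes that admit a Lipschitz estimate on all networks.

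**Theorem 3.2 ($\log v$ Lipschitz continuous in $\log\epsilon$).** *Let $\mathcal L$ have degree $\delta$.*

*(i) If $\delta<\infty$, then $t^{\delta/4}v(t\epsilon)\le v(\epsilon)$ for all $t\in(0,1)$ and all instances with latencies in $\mathcal L$. Consequently, for positive bands with positive values,*
$$|\log v(\epsilon)-\log v(\epsilon')|\le\frac\delta4\,\max_{k\in\mathcal K}|\log\epsilon_k-\log\epsilon'_k| .$$

*(ii) If $\mathcal L$ contains the constants and $0\le\gamma<\delta/4\le\infty$, then $t^\gamma v(t\epsilon)>v(\epsilon)$ for some $t\in(0,1)$ and some instance on two parallel links.*

*Proof.* (i) Only $z\in[t,1]$ matters in $\beta_t(\mathcal L)$. There,
$$1-\frac{l(zb)}{l(b)}\le1-z^\delta\le\delta\log\frac1z\le\frac{\delta(1-z)}t .$$
Since $(z-t)(1-z)\le(1-t)^2/4$, we get $\beta_t(\mathcal L)\le\delta(1-t)/(4t)$. Apply Corollary 3.1 $n$ times with ratio $t^{1/n}$. For large $n$,
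$$v(\epsilon)\ge\Big(1-\frac\delta4\big(t^{-1/n}-1\big)\Big)^nv(t\epsilon),$$
and the factor tends to $t^{\delta/4}$. The logarithmic estimate follows because $v$ is non-increasing.

(ii) Choose $\delta'$ with $4\gamma<\delta'<\delta$. There are $l\in\mathcal L$, $b_0>0$ and $z_0\in(0,1)$ with $l(z_0b_0)<z_0^{\delta'}l(b_0)$. Put $z=z_0^{1/n}$. Then $l(zb)<z^{\delta'}l(b)$ for at least one $b\in\{b_0,zb_0,\dots,z^{n-1}b_0\}$.

Take $t=2z-1$, which is positive for large $n$. Then $\beta_t(\mathcal L)\ge(1-z^{\delta'})/2$. As $n\to\infty$, this lower bound divided by $1-z$ tends to $\delta'/2$, whereas $(1-t^\gamma)/(1-z)$ tends to $2\gamma$. Hence $1-\beta_t(\mathcal L)<t^\gamma$ for large $n$, and the sharpness in Corollary 3.1 gives the instance. □

### 3.3 Polynomial Latencies

**Corollary 3.2 (Explicit modulus).** *Let $\delta\ge1$, and let $\mathcal L$ have degree at most $\delta$ and contain $\xi\mapsto\xi^\delta$. Then*
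$$m_{\mathcal L}(t,\sigma)=\min\Big\{z^\delta+\frac{(1-z)(1-z^\delta)}{1-t}\ \Big|\ z\in[0,1],\ (1-z)(1-z^\delta)\le\sigma\Big\}\ \ge\ 1-\sqrt{\delta\sigma}.$$
*In particular, for affine latencies with non-negative coefficients,*
$$m_{\mathcal L}(t,\sigma)=\begin{cases}\dfrac{3+t}4&\text{if }\sigma\ge(1-t)^2/4,\\[2mm] 1-\sqrt\sigma+\dfrac{\sigma}{1-t}&\text{otherwise.}\end{cases}$$

*Proof.* We use the function $\mu(T)=T\big(1-(1-T)^{1/\delta}\big)$ of Cheng and Jiang (2026). It is convex on $[0,1]$, because
$$\mu''(T)=\tfrac2\delta(1-T)^{1/\delta-1}+\tfrac1\delta\big(1-\tfrac1\delta\big)T(1-T)^{1/\delta-2}\ge0\qquad\text{for }T<1.$$
A generating point has $1-T\ge z^\delta$, and thus $J\ge\mu(T)$. By convexity,
$$J\ge\mu(T)\qquad\text{for all }(T,J)\in K(\mathcal L). \tag{3.4}$$
The latency $\xi^\delta$ generates the whole graph of $\mu$. The substitution $T=1-z^\delta$ now gives the formula.

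Bernoulli's inequality gives $\mu(T)\ge T^2/\delta$, so $J\le\sigma$ implies $T\le\sqrt{\delta\sigma}$. For $\delta=1$ we minimize $1-T+T^2/(1-t)$ over $0\le T\le\min\{1,\sqrt\sigma\}$. □

Uniformly over all networks, $v$ thus behaves like a square root at the zero band and is Lipschitz continuous away from it.

**Remark 3.1 (Strictly increasing latencies).** For $\delta\ge1$, the constant links in the examples are not essential. Add $\eta\xi$ to each constant latency. The flows exhibited in $\mathcal F(\epsilon)$ remain BRUE flows for a band $\epsilon+O(\eta)$. As $\eta\to0$, limits of BRUE flows are BRUE flows of the original instance. Hence the same ratios are approached under the strict monotonicity assumption of Eikenbroek (2016).

### 3.4 Continuity of a Single Instance

**Proposition 3.1 ($v(\epsilon)$ continuous).** *Under Assumption 1 alone, $v$ is continuous at every $\epsilon\ge0$.*

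*Proof.* Let $t<1$, and take $f$ and $g$ as in the proof of Theorem 3.1(i). From (2.2) and $u\ge D/(1-t)$ we obtain
$$s(y)-s(x)\le\frac{(l(y)-l(x))^T(x-ty)}{1-t}. \tag{3.5}$$
A link contributes a positive term only if $ty_e<x_e<y_e$. That term is at most $y_e(l_e(y_e)-l_e(ty_e))$, which tends to zero uniformly as $t\to1$. Hence $v(t\epsilon)\to v(\epsilon)$.

For fixed $t<1$, every band $\epsilon'\ge0$ close to $\epsilon$ satisfies $\epsilon'\ge t\epsilon$. So $v$ is upper semicontinuous. Lower semicontinuity was noted in Section 2.1. □

**Remark 3.2 (Asymmetric costs).** The derivation of (3.5) uses neither separability nor monotonicity. Let $l(x)=Ax+a$, where $A$ and $a$ have non-negative entries and $H=(A+A^T)/2$ is positive definite. Let $\chi$ be the spectral norm of $H^{-1/2}AH^{-1/2}$, the measure of asymmetry used by Perakis (2007). With $w=x-ty$, the numerator in (3.5) equals
$$(1-t)w^TAy-w^THw\le\frac{\chi^2(1-t)^2}4\,y^THy .$$
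Since $y^THy\le s(y)$, we find $v(\epsilon)\ge\big(1-\chi^2(1-t)/4\big)v(t\epsilon)$ on every network.

### 3.5 Synthesis

The latency class alone determines the worst-case sensitivity of $v$. Two links attain it for relative changes of the band. Unions of rings attain it when the ratio of band to travel time is prescribed.

## 4 The Multiplicative Indifference Band

Eikenbroek (2016, Remarks 4.1.1, 6.3.1 and 6.4.1) observes that parts of his analysis fail for a multiplicative band. For $\theta\ge0$, let $\mathcal F^\times(\theta)$ be the set of flows in which every used path $p\in\mathcal P_k$ satisfies $c_p(f)\le(1+\theta)\lambda_k(f)$. Let $v^\times(\theta)$ be the least total travel time on this set.

### 4.1 A Single Commodity

For $\delta\ge1$ and $r\in(0,1)$ define
$$\Psi_\delta(r)=\inf_{r<z^\delta\le1}\Big(z^\delta+\frac{(1-z)(1-z^\delta)}{1-rz^{-\delta}}\Big),\qquad\gamma_\delta=\frac{\sqrt{\delta+1}-1}{\sqrt{\delta+1}+1}.$$

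**Theorem 4.1 (Modulus of $v^\times(\theta)$).** *Consider any network with a single commodity. Let $\theta>0$ and $r\in(0,1)$.*

*(i) We have $r\,v^\times(r\theta)\le v^\times(\theta)\le v^\times(r\theta)$. In particular, $v^\times$ is locally Lipschitz continuous on $(0,\infty)$.*

*(ii) If the latencies have degree at most $\delta$, with $\delta\ge1$, then $\Psi_\delta(r)\,v^\times(r\theta)\le v^\times(\theta)$. For each $r$, the factor is the infimum of $v^\times(\theta)/v^\times(r\theta)$ over all $\theta>0$ and all such instances on two parallel links.*

*(iii) Under the assumption of (ii), $r^{\gamma_\delta}v^\times(r\theta)\le v^\times(\theta)$. No smaller exponent is valid for all $r$, $\theta$ and instances.*

*Proof.* (i) The upper bound is clear. For the lower bound we may assume $v^\times(r\theta)>0$. Let $f$ attain $v^\times(\theta)$ and put $\lambda=\lambda(f)$. Then $\lambda>0$, since otherwise $f$ would be a Wardrop equilibrium of cost zero. By Lemma 2.1, $f\in\psi(\rho)$ for $\rho_p=\min\{c_p(f)-\lambda,\theta\lambda\}$.

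We let the scaling factor depend on the flow:
$$\tau(h)=\min\{1,\ r\lambda(h)/\lambda\}.$$
Let $g$ solve the variational inequality on $\mathcal F_0$ for the continuous map $h\mapsto c(h)-\tau(h)\rho$, and put $t=\tau(g)$. Then $g\in\psi(t\rho)\subseteq\mathcal F(t\theta\lambda)$. Since $t\theta\lambda\le r\theta\lambda(g)$, we have $g\in\mathcal F^\times(r\theta)$. Hence $S=s(y)\ge v^\times(r\theta)>0$.

Suppose that $t=1$. Lemma 2.2 gives $D=0$, so $l(x)=l(y)$ link by link. Then $\lambda(g)=\lambda$ and $t=r$, a contradiction. Therefore $t<1$ and $\lambda(g)=t\lambda/r$.

Every path used by $g$ satisfies $c_p(g)\le\lambda(g)+t\rho_p$, and every path satisfies $c_p(f)\ge\lambda+\rho_p$. It follows that
$$S\le\lambda(g)d+t\rho^Tg\le\frac tr\,(\lambda d+\rho^Tg)\le\frac tr\,l(x)^Ty. \tag{4.1}$$
Since $u\ge0$ and $t<1$, identity (2.2) gives $v^\times(\theta)\ge l(x)^Ty>rS$.

(ii) If $l(x)^Ty\ge S$, then $v^\times(\theta)\ge S$ and we are done. Otherwise write $l(x)^Ty=z^\delta S$. By (4.1), $rz^{-\delta}\le t<1$. Lemma 3.1 and (3.4) give $D\ge(1-z)(1-z^\delta)S$. Hence
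$$v^\times(\theta)\ge z^\delta S+\frac D{1-t}\ge\Psi_\delta(r)\,S .$$

For sharpness, let $r<z^\delta<1$. Take the instance (3.3) with $l(\xi)=\xi^\delta$, $b=1$ and $t=rz^{-\delta}$, and put $\theta=\epsilon z^{-\delta}$. Then
$$C=(1+\theta)z^\delta=1+r\theta .$$
So $(1,0)$ is the only flow in $\mathcal F^\times(r\theta)$, and $v^\times(r\theta)=1$. The flow $(z,1-z)$ lies in $\mathcal F^\times(\theta)$, and its total travel time is the expression in the definition of $\Psi_\delta(r)$.

(iii) Substitute $1-z^\delta=(1-r)w$ with $w\in[0,1)$. Then
$$\frac{1-\Psi_\delta(r)}{1-r}=\sup_{0\le w<1}\Big(w-\frac{(1-z)z^\delta}{1-r}\cdot\frac w{1-w}\Big).$$
The quotient $(1-z)z^\delta/(1-r)$ is at least $rw/\delta$. For fixed $w$ it tends to $w/\delta$ as $r\to1$.

For any $a>0$, the function $w-w^2/(a(1-w))$ attains its maximum at $w=1-(a+1)^{-1/2}$. The maximum is $(\sqrt{a+1}-1)/(\sqrt{a+1}+1)$. Using $a=\delta/r$ for the upper bound and $a=\delta$ for the lower bound, we find
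$$\lim_{r\to1}\frac{1-\Psi_\delta(r)}{1-r}=\gamma_\delta .$$
Applying (ii) $n$ times with ratio $r^{1/n}$ and letting $n\to\infty$ proves the inequality. The same limit and the sharpness in (ii) exclude a smaller exponent. □

Since $\gamma_\delta\to1$ as $\delta\to\infty$, the exponent $1$ in (i) is also optimal. For affine latencies the exponent is $\gamma_1=3-2\sqrt2$.

### 4.2 Two Commodities

Theorem 4.1 does not extend to several commodities, even under the uniqueness condition of Eikenbroek (2016). Our example modifies the generalized Braess graph of Roughgarden (2006), which Kleer and Schäfer (2017) also used for approximate equilibria.

**Proposition 4.1 ($v^\times(\theta)$ discontinuous).** *For every $\theta\in(0,1)$ there is a two-commodity instance in which $v^\times$ is discontinuous at $\theta$. Its latencies are affine and strictly increasing, and its link flows determine the route flows.*

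*Proof.* Choose an integer $N>1/\theta$. Put
$$\alpha=\frac1N,\qquad\alpha'=\frac{1+\theta}{N+1}>\alpha,\qquad\kappa=\frac{\alpha+3\alpha'}{\alpha'-\alpha}.$$
Take $\omega>0$ so large that $\lambda=\kappa N+\omega$ satisfies $(1-\theta)\lambda\ge\kappa(N+1)+1$. Put $C=(1+\theta)\lambda-\kappa(N+1)-1>0$.

The commodities are $(O,W)$ with demand $N$ and $(O',W')$ with demand $(N+1)\omega$. With $A_{N+1}=O$ and $B_0=W$, the links are as follows.

| Link | Latency at flow $\xi$ | Range |
|---|---|---|
| $(O,A_i)$ | $\kappa(N+1-i)\,\xi$ | $1\le i\le N$ |
| $(A_i,B_i)$ | $\xi+C$ | $1\le i\le N$ |
| $(B_i,W)$ | $\kappa i\,\xi$ | $1\le i\le N$ |
| $(A_{i+1},X_i)$, $(X_i,Y_i)$, $(Y_i,B_i)$ | $\xi$ | $0\le i\le N$ |
| $(O',X_i)$, $(Y_i,W')$ | $\xi$ | $0\le i\le N$ |

The first commodity has the paths $p_i$ through $(A_i,B_i)$ and the paths $q_i$ through $(X_i,Y_i)$. The second has the paths $q_i'$ through $(X_i,Y_i)$. Each path contains a link that lies on no other path, so the link flows determine the route flows.

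Let $f$ send $1$ along each $p_i$ and $\omega$ along each $q'_i$. Then $c_{p_i}(f)=(1+\theta)\lambda$ and $c_{q_i}(f)=\lambda$, and all $q_i'$ have equal cost. So $f\in\mathcal F^\times(\theta)$.

The marginal cost of $q_i$ is $2\lambda$, and that of $p_i$ is $(1+\theta)\lambda+\kappa(N+1)+1\le2\lambda$. The paths $q_i'$ have equal marginal cost. By strict convexity, $f$ is the unique system optimum, and $v^\times(\theta)=s(\Gamma f)$.

Now consider the affine function
$$\Delta(h)=\alpha\sum_{i=1}^Nc_{p_i}(h)-\alpha'\sum_{i=0}^Nc_{q_i}(h).$$
Its partial derivatives with respect to the flows on $p_i$, $q_i$ and $q_i'$ are
$$\alpha-(\alpha'-\alpha)\kappa(N+1),\qquad-3\alpha'-(\alpha'-\alpha)\kappa N,\qquad-\alpha'.$$
The first two agree by the choice of $\kappa$. So $\Delta$ is constant on $\mathcal F_0$, and its value is $\Delta(f)=0$.

Thus, in every flow, the average cost of the $p_i$ is $1+\theta$ times the average cost of the $q_i$, which is positive. For $\theta'<\theta$, a flow in $\mathcal F^\times(\theta')$ therefore leaves some $p_i$ unused. The flows that leave some $p_i$ unused form a compact set that does not contain $f$. The minimum total travel time on this set exceeds $v^\times(\theta)$ and is a lower bound for $v^\times(\theta')$ for all $\theta'<\theta$. □

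### 4.3 Synthesis

With one commodity, a positive multiplicative band admits a modulus that depends on neither the network nor the latencies. With two commodities, continuity can fail at arbitrarily small bands.

## 5 Conclusions

We determined the exact modulus of continuity of the Best-case BRUE value under scaling of an additive band. It holds on all networks and is optimal for every latency class that contains the constants.

### 5.1 Discussion

Because the bounds do not depend on the network, they apply to all candidates in a design problem at once. Suppose that an authority chooses links or capacities to minimize $v$, and that the latencies remain in $\mathcal L$. Suppose also that the estimated and the true band are $\epsilon$ and $t\epsilon$, in either order.

By Corollary 3.1 and the monotonicity of $v$, the chosen design has a true best-case travel time within a factor $1/(1-\beta_t(\mathcal L))$ of that of the best design. For $t=0.9$, the loss is at most $2.6\%$ with affine latencies and at most $10.3\%$ with BPR latencies.

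The bounds concern the optimal value only. The optimal flows can still jump (Eikenbroek, 2016, Example 7.3.1). The worst-case value has no comparable modulus: on two links with constant latencies $1$ and $2$, it jumps at $\epsilon=1$.

### 5.2 Future Research

The instances that prove Theorem 3.1(ii) use many commodities. We do not know the exact bound for one commodity when $\sigma$ is prescribed. Likewise, Theorem 4.1(ii) is exact for a given ratio $r$, but not for every given pair of bands. The largest possible jump of $v^\times$ in multi-commodity networks also remains open.
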